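# Key Relay and Interaction: A Logarithmic Round Lower Bound on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Key relay uses public discussion to turn independent edge keys into a common key that remains secret when any set in a prescribed wiretap family is exposed. Ando et al. showed that every linear key relay protocol can be made noninteractive and left the nonlinear case open. We show that their result does not extend, even approximately. Over every finite field and for infinitely many $n$, we construct a two-terminal series–parallel multigraph with $n$ edges and a nonthreshold wiretap family. On it, an acyclic nonlinear network code delivers a message with zero error and perfect secrecy, and key relay shares a key of the same length in $O(\log n)$ rounds. With at most $c\log n$ rounds, key relay achieves at most a fraction $n^{-c}$ of this rate, where $c>0$ depends only on the field. The bound allows nonlinear announcements of any length, private randomness, any block length, and weak secrecy. The proof deletes announcements from the last round and derives an approximate Ingleton inequality for what remains.

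**Index Terms.** Key relay, pairwise independent networks, round complexity, secure network coding, Ingleton inequality.

## I. Introduction

The links of a quantum key distribution network supply keys to neighboring nodes. A *key relay protocol* (KRP) extends these keys to distant terminals by public discussion. Any secure network coding (SNC) scheme gives such a protocol, since each transmission can be encrypted with its link key and announced [1], [2]. This simulation is interactive: a relay must hear the earlier ciphertexts before it can form its own.

For example, suppose that $s$ announces $D=M+R_1$ and a relay must forward $\phi(M)$ under the key $R_2$. The simulation makes the relay wait and then announce $\phi(D-R_1)+R_2$. If $\phi$ is linear, it can announce $R_2-\phi(R_1)$ at once. Ando et al. [1, Thm. 2] prove that every linear KRP has a noninteractive normal form. Their conclusion leaves open whether interaction can be eliminated from nonlinear KRP.

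The failure of this substitution for nonlinear $\phi$ does not settle the question, because an unrelated protocol might produce an equally long key. We construct networks on which every protocol with few rounds produces a polynomially shorter key. The long key on these networks comes from an acyclic network code. Thus, while [1] and [2] exhibit advantages of KRP over SNC, the comparison can be reversed when the number of rounds is limited.

### A. Connections to Secret-Key Agreement and Network Coding

The resources of KRP form a noiseless pairwise independent network (PIN). For a single known set of compromised vertices, noninteractive discussion achieves the key capacity [3]. Chan et al. [4] remove interaction from linear discussion for finite linear sources. Vippathalla et al. [5] determine the wiretap key capacity of two-user finite linear sources and of tree PINs with one linear wiretapper. Our example instead requires one protocol to withstand several wiretap sets.

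For general correlated sources, interaction is known to help [6]. Chitambar and Hsieh [8] construct, for each $r$, a distribution whose exact single-copy conversion to a secret bit takes $r$ rounds. Golowich and Sudan [9] prove round separations when communication is limited. Here the source consists only of independent uniform edge keys, communication is unlimited, and the bound survives block coding. We know of no earlier separation between interactive and noninteractive capacity in this setting.

Several ingredients are established. We use the four-atom distribution of Matúš and Studený [11], which violates Ingleton's inequality [10]. The derivation of that inequality from common information follows Hammer et al. [12]. Chan and Grant [13] encode entropy functions in networks. Blasiak, Kleinberg, and Lubetzky [14] amplify a constant advantage of nonlinear coding by recursive products. Obtaining an exact code from intersecting convex hulls has antecedents in quantum error correction [15] and secret sharing [16].

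A separation between linear and nonlinear codes does not bound rounds, because a one-round protocol may itself be nonlinear. The new step is to extract common information from the simultaneity of the last round.

### B. Contributions and Organization

1. We construct a network on which a nonlinear code attains the cut bound up to a lower-order term, with zero error and perfect secrecy (Lemma 2).
2. We replace its edges by copies of a smaller network. Unless the copies correlate their endpoints before the last round, a constant fraction of the rate is lost (Theorem 3).
3. Iteration gives a logarithmic round lower bound and a polynomial loss of rate (Theorem 1).

Section II defines the model, and Section III gives the networks and protocols. Sections IV and V prove the converse. Appendices A and B contain the coding and locality proofs.

## II. Key Relay Protocols

### A. Graph and Eavesdropping Model

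Fix a finite field $F$ of order $q$. Logarithms and entropies are to base $q$ unless stated otherwise. A network consists of an undirected multigraph $G$, two terminals $s,t$, and a family $\mathcal A$ of edge sets. Subsets of members of $\mathcal A$ may be added without changing the problem.

At block length $b$, each edge $e$ gives an independent uniform $R_e\in F^b$ to its endpoints. Each vertex $v$ also has independent finite private randomness $K_v$. Its initial information is $X_v=(R_{E(v)},K_v)$, where $E(v)$ is the set of incident edges. The eavesdropper chooses $A\in\mathcal A$ and observes $R_A$ and the public transcript $P$. The protocol does not depend on this choice.

### B. Rounds and Admissibility

**Definition 1 (Rounds).** In each round, all vertices simultaneously announce finite-valued functions of their initial information and the announcements of earlier rounds. After the last round, each terminal $u$ outputs a function $S_u$ of $(X_u,P)$. A one-round protocol is *noninteractive*.

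As in [1], a KRP is *admissible* with key length $\ell$ if $b=1$, its private randomness consists of uniform field symbols, and $S_s=S_t$ is uniform on $F^\ell$ and independent of $(P,R_A)$ for every $A\in\mathcal A$.

An *admissible D0 SNC* orients the graph acyclically and sends one field symbol on each edge. Vertices may use private uniform symbols, and there is no public discussion. The receiver recovers the message exactly, and the transmissions on each $A\in\mathcal A$ are independent of it.

Our constructions meet these exact requirements. The converse uses a more permissive quantity.

**Definition 2 (Rate with $\rho$ rounds).** Let
$$
C_\rho=\sup\ \frac1b\Big(\min_{A\in\mathcal A}H(S_s\mid P,R_A)-H(S_s\mid S_t)\Big),
$$
where the supremum is over all $b$ and all $\rho$-round protocols.

An admissible $\rho$-round KRP has key length at most $C_\rho$. By Fano's inequality, $C_\rho$ also bounds the rate of $\rho$-round protocols with vanishing error probability and leakage $o(b)$. For every $A$,
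$$
H(S_s\mid P,R_A)-H(S_s\mid S_t)\le I(X_s;X_t\mid P,R_A).\tag{1}
$$

We also use the following standard *monotonicity* property [6], [7]. If one of two parties reveals a function of its data and the current conditioning, their conditional mutual information does not increase.

## III. Two Terminals: Separation From KRP With Few Rounds

**Theorem 1.** For every finite field $F$ there are integers $a,\ell\ge2$ and constants $0<\varepsilon<1<B$ with the following property. For every $k\ge1$ there is a two-terminal series–parallel multigraph $G_k$ with $n=a^k$ edges, and a wiretap family $\mathcal A_k$, such that:

1. an admissible D0 SNC delivers $\ell^k$ symbols;
2. an admissible KRP with $51k$ rounds shares $\ell^k$ symbols;
3. for every $\rho\ge0$, we have $C_\rho\le B^\rho(1-\varepsilon)^k\ell^k$.

In particular, there is $c>0$, depending only on $F$, such that $C_\rho\le n^{-c}\ell^k$ whenever $\rho\le c\log n$.

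This section proves the first two assertions.

### A. The Basic Network and Its Code

Let $W_3,W_4$ be independent uniform bits, and put $W_1=\max(W_3,W_4)$ and $W_2=\min(W_3,W_4)$. For $J\subseteq\{1,2,3,4\}$, write $h(J)=H(W_J)$, and let $h_*=h(1234)$. Measured in bits,
$$
\begin{gathered}
h(1)=h(2)=2-\tfrac34\log_23,\qquad h(34)=h(123)=h(124)=h_*=2,\\
h(12)=h(13)=h(14)=h(23)=h(24)=\tfrac32 .
\end{gathered}
$$
Since $2^5>3^3$, it follows that
$$
\begin{aligned}
\gamma={}&h(1)+h(2)+h(34)+h(123)+h(124)\\
&-h(12)-h(13)-h(14)-h(23)-h(24)>0.
\end{aligned}\tag{2}
$$

Let $m$ be a large multiple of four, and set $\ell=\lfloor mh_*\rfloor$ and $\lambda=\lceil5\log m\rceil$.

A *link of width $w$* between two vertices is a path through two new vertices, called its *relays*. Each of the three *hops* of this path consists of $w$ parallel edges.

The network $\Gamma$ has hubs $s=v_0,v_1,\dots,v_{17}=t$. The links joining $v_{i-1}$ to $v_i$ form *layer $i$*. Assign the following words to the layers, in order:
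$$
123,\ 124,\ 34,\ 13,\ 14,\ 23,\ 24,\ 2,\quad 1,\quad 2,\ 24,\ 23,\ 14,\ 13,\ 34,\ 124,\ 123.
$$
A layer with word $j_1\cdots j_p$ contains:

- for each $i\le p$, a link labeled $j_i$ of width $\lceil m(h(j_1\cdots j_i)-h(j_1\cdots j_{i-1}))\rceil$;
- one unlabeled link of width $\lceil m(h_*-h(j_1\cdots j_p))\rceil+\lambda$.

Finally, let $\mathcal J=\{\varnothing,12,13,14,23,24\}$. For each $J\in\mathcal J$, join $s$ to $t$ by a *bypass link* $D_J$ of width $\lceil mh(J)\rceil+\lambda$.

Let $\mathcal E_J$ be the set of links with labels in $J$. *Attack $J$* compromises the relays of all links in $\mathcal E_J$ and of all bypass links other than $D_J$. It exposes every edge incident to these relays.

Two properties of the widths will be used repeatedly. Every layer has total width $mh_*+O(\log m)$. For every $J\in\mathcal J$, some layer has width $m(h_*-h(J))+O(\log m)$ outside $\mathcal E_J$.

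**Lemma 2.** For all sufficiently large $m$, the network $\Gamma$, oriented from $s$ to $t$, has an admissible D0 SNC that delivers $\ell$ symbols against these six attacks.

The code sends a length-$m$ sequence of values of $(W_3,W_4)$ through the layers. A link labeled $j$ carries a function of the corresponding $W_j$-sequence. Appendix A gives the construction.

### B. The Recursive Network and Its KRP

Let $G_0$ be a single unexposed edge. Obtain $G_k$ by replacing each edge of $\Gamma$ with a copy of $G_{k-1}$. Then $G_k$ is series–parallel and has $a^k$ edges, where $a$ is the number of edges of $\Gamma$.

The family $\mathcal A_k$ is indexed by $(J_1,\dots,J_k)\in\mathcal J^k$. The corresponding set contains all edges incident to the relays of $\Gamma$ compromised by $J_1$. It also contains, in every copy of $G_{k-1}$, the set indexed by $(J_2,\dots,J_k)$. We call this last sequence the *inner attack*.

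The list of words is a palindrome. By induction, $G_k$ therefore has an automorphism that exchanges $s$ and $t$ and preserves each wiretap set.

For assertion 1, run $\ell^{k-1}$ independent instances of the code in Lemma 2. Send the $\ell^{k-1}$ symbols assigned to an edge of $\Gamma$ through its copy of $G_{k-1}$, using the inductively constructed code with fresh randomness. The resulting orientation is acyclic.

Given their messages, the copies run independently. Outside the compromised links, the observations in a copy have a law that does not depend on its message. Inside those links, they are a randomized function of its message. The whole observation can thus be generated from the observation of attack $J_1$ on $\Gamma$, which proves secrecy.

For assertion 2, first run the KRP for $G_{k-1}$ in all copies in parallel. This takes $51(k-1)$ rounds and gives each edge of $\Gamma$ a key of $\ell^{k-1}$ symbols. The keys outside the compromised links are jointly uniform, even given the eavesdropper's observations and all data in the compromised links.

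Now apply the one-time-pad simulation [1, Thm. 1] to $\ell^{k-1}$ instances of the code in Lemma 2. This simulation preserves exact agreement and perfect secrecy. A directed path in $\Gamma$ has at most $51$ edges, so $51$ further rounds suffice.

## IV. The Last Round and the Ingleton Inequality

Define
$$
\sigma_k(\rho)=\sup\ \frac1b\,\mathbb E_A\,I(X_s;X_t\mid P,R_A).
$$
The supremum is over all block lengths and $\rho$-round protocols on $G_k$, and the index of $A$ is uniform on $\mathcal J^k$. Monotonicity bounds this quantity by the degree of $s$. By (1), $C_\rho\le\sigma_k(\rho)$.

**Theorem 3.** For all sufficiently large $m$, there are $0<\varepsilon<1/2$ and $\kappa\ge1$ such that, for all $k,\rho\ge1$,
$$
\sigma_k(\rho)\le\ell\big((1-2\varepsilon)\,\sigma_{k-1}(\rho)+\kappa\,\sigma_{k-1}(\rho-1)\big).
$$

Throughout the proof, fix a $\rho$-round protocol on $G_k$, and put
$$
x=\sigma_{k-1}(\rho),\qquad y=\sigma_{k-1}(\rho-1).
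$$

### A. States Obtained by Deleting Announcements

Let $\Pi$ consist of a uniformly random inner attack, the symbols it exposes in all copies, and the first $\rho-1$ rounds.

Divide the last round into *packets*. The announcement of a vertex of $\Gamma$ is one packet, *owned* by that vertex. For each hop, the announcements of all interior vertices of its copies form one packet, owned by the two ends of the hop. No announcement depends on a packet, so deleting packets leaves a valid protocol.

A *state* $\Sigma$ consists of $\Pi$, any collection of packets, and $X_T$ for a set $T$ of *revealed* vertices of $\Gamma$. For sets $Y,Z,Z'$ of vertices of $\Gamma$, write
$$
I_\Sigma(Y;Z\mid Z')=\tfrac1b\,I(X_Y;X_Z\mid\Sigma,X_{Z'}).
$$
In this notation, a link stands for its two relays and a packet stands for itself.

**Lemma 4 (Locality).** Let $\Sigma$ be a state with revealed set $T$, and let $Y,Z$ be disjoint sets of unrevealed vertices.

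(i) If the owners of a packet $Q$ lie in $Y\cup T$, then $I_\Sigma(Q;Z\mid Y)=0$. Hence
$$
I_\Sigma(Y;Z)=I_\Sigma(Q;Z)+I_{\Sigma+Q}(Y;Z).
$$

(ii) Suppose that $Y,Z$ partition the unrevealed vertices and that $w$ edges of $\Gamma$ join them. Then $I_\Sigma(Y;Z)\le xw$. If $\Sigma$ contains no packet of a hop joining $Y$ to $Z$, then $I_\Sigma(Y;Z)\le yw$.

Appendix B proves this lemma. The next lemma bounds the effect of deleting one packet.

**Lemma 5.** Let $e$ be an unrevealed link of width $w$. Suppose that $\Sigma$ contains the packet $Q$ of its middle hop, and let $\Sigma'=\Sigma-Q$. Then
$$
I_{\Sigma'}(s;t)\ge2I_\Sigma(s;t)-I_\Sigma(s;t\mid e)-2xw.
$$

*Proof.* Let $O$ be the set of unrevealed vertices other than the relays of $e$. Lemma 4 gives
$$
I_{\Sigma'}(Q;O)=I_{\Sigma'}(e;O)-I_\Sigma(e;O)\le2xw-I_\Sigma(e;O).
$$
By the chain rule,
$$
\begin{aligned}
I_\Sigma(e;O)&\ge I_\Sigma(e;s)\ge I_\Sigma(s;t)-I_\Sigma(s;t\mid e),\\
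I_\Sigma(s;t)&\le I_{\Sigma'}(s;t,Q)\le I_{\Sigma'}(s;t)+I_{\Sigma'}(Q;O).
\end{aligned}
$$
Combining the three inequalities proves the claim. ∎

Let $\Sigma_J$ contain all packets and reveal the relays compromised by attack $J$. Put $r_J=I_{\Sigma_J}(s;t)$. Revealing the private randomness of a relay whose edges are exposed does not change this mutual information (Appendix B). Our task is therefore to bound the average of the six numbers $r_J$.

Set $N=xmh_*$ and $g(J)=xmh(J)$. Apply Lemma 4(ii) to a cut through $D_J$ and a narrowest layer outside $\mathcal E_J$. This gives
$$
r_J\le N+O(x\log m).\tag{3}
$$
Define
$$
\Delta=\max\Big(0,\ \max_J(N-r_J)\Big),\qquad \delta=\Delta+x\log m+my.
$$
We write $u\lesssim u'$ for $u\le u'+O(\delta)$. All implied constants depend only on $q$. We shall prove that $\gamma mx\lesssim0$.

### B. The Bypass Links Can Be Removed

Let $\Sigma^0$ reveal exactly the bypass relays, and let it contain all packets except those of the bypass relays and bypass hops. Abbreviate $I_{\Sigma^0}$ to $I_0$. We claim that
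$$
I_0(s;t\mid\mathcal E_J)\gtrsim N-g(J)\qquad(J\in\mathcal J).\tag{4}
$$

Apply Lemma 5 to $\Sigma_J$ and $D_J$. We have $r_J\gtrsim N$, and a cut through a narrowest layer gives $I_{\Sigma_J}(s;t\mid D_J)\lesssim N-g(J)$. The resulting state $\Sigma'$ therefore satisfies
$$
I_{\Sigma'}(s;t)\gtrsim2N-(N-g(J))-2g(J)=N-g(J).
$$

Let $u,u'$ be the relays of $D_J$, with $u$ nearer to $s$. Apart from revealed vertices, the owners of each remaining bypass packet lie in $\{s,u\}$ or in $\{t,u'\}$. Delete these packets one at a time to obtain $\Sigma''$. By Lemma 4(i),
$$
\begin{aligned}
I_{\Sigma'}(s;t)&\le I_{\Sigma'}(s,u;t,u')\le I_{\Sigma''}(s,u;t,u')\\
&=I_{\Sigma''}(u;t,u')+I_{\Sigma''}(s;u'\mid u)+I_{\Sigma''}(s;t\mid u,u').
\end{aligned}
$$
No hop at $u$ or $u'$ has its packet in $\Sigma''$. Lemma 4(ii), applied to the cuts around these single vertices, bounds the first two terms by $O(my)$. The last term equals $I_0(s;t\mid\mathcal E_J)$. This proves (4).

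### C. Deleting One Packet Produces Common Information

Let $\alpha$ be the link labeled $1$ in the central layer, and let $\beta$ be the unlabeled link of that layer. Let $Q$ be the packet of the middle hop of $\beta$. Put $\Sigma^1=\Sigma^0-Q$, and write $I_1$ for $I_{\Sigma^1}$.

*The central layer.* Equation (4) with $J=\varnothing$ gives $I_0(s;t)\gtrsim N$. A cut through $\alpha$ gives $I_0(s;t\mid\beta)\lesssim g(1)$. Lemma 5 now yields
$$
I_1(s;t)\gtrsim2N-g(1)-2(N-g(1))=g(1).\tag{5}
$$
Once $\alpha$ is revealed, the middle hop of $\beta$ separates the unrevealed vertices into sides $Y_*\ni s$ and $Z_*\ni t$. Its packet has been deleted, so
$$
I_1(Y_*;Z_*\mid\alpha)=O(my)\lesssim0.\tag{6}
$$

*Upper bounds from the attacks.* Let $O$ contain all unrevealed vertices except $s$. The chain rule and Lemma 4 give
$$
I_1(s;\mathcal E_J,Q)+I_0(s;t\mid\mathcal E_J)\le I_1(s;O,Q)=I_1(s;O)\lesssim N.
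$$
Together with (4), this implies
$$
I_1(s;\mathcal E_J)\lesssim g(J)\qquad(J\in\mathcal J).\tag{7}
$$

*Lower bounds from the layers.* Call the first eight layers, and their links, *left*. A *left cut* $(Y,Z)$ is the partition of the unrevealed vertices obtained by cutting one hop in each link of one left layer, with $s\in Y$. The owners of $Q$ lie in $Z$, so
$$
I_1(s;Z)\ge I_0(s;Z)\ge I_0(s;t)\gtrsim N.
$$
Since $I_1(Y;Z)\lesssim N$, every left cut satisfies
$$
I_1(Y;Z\mid s)=I_1(Y;Z)-I_1(s;Z)\lesssim0.\tag{8}
$$

Now let $\mathcal E$ be the set of labeled links in a left layer with word $J$, and cut the last hop of each link in that layer. After $\mathcal E$ is revealed, only the unlabeled link crosses this cut. Hence
$$
I_1(s;\mathcal E)\ge I_1(s;Z)-I_1(s;Z\mid\mathcal E)\gtrsim N-(N-g(J))=g(J).\tag{9}
$$
The same proofs give (7) and (9) with $t$ in place of $s$ and the last eight layers in place of the first eight.

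*The common information.* Let $\eta$ be the link labeled $2$ in layer ten. The mirror image of (9) gives $I_1(t;\eta)\gtrsim g(2)$. Both $\alpha$ and $\eta$ belong to $\mathcal E_{12}$. Thus (6) and the mirror image of (7) give
$$
I_1(t;s,\eta)\le I_1(t;\alpha,\eta)+I_1(s;t,\eta\mid\alpha)\lesssim g(12).
$$
Using (5), we conclude that
$$
I_1(s;\eta)\ge I_1(t;s)+I_1(t;\eta)-I_1(t;s,\eta)\gtrsim g(1)+g(2)-g(12).\tag{10}
$$
The first inequality holds because its right side equals $I_1(s;\eta)-I_1(s;\eta\mid t)$.

The link $\eta$ has label $2$, but by (6) its information about $s$ passes, up to the error term, through a link with label $1$. It therefore plays the role of the common information of $W_1$ and $W_2$.

### D. The Ingleton Inequality Forces a Loss

For a set $\mathcal E$ consisting of left links and possibly $\eta$, put $\psi(\mathcal E)=I_1(s;\mathcal E)$. This function is monotone. We check that it is submodular up to $O(\delta)$.

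Order the left links by layer, breaking ties arbitrarily, and put $\eta$ last. Every proper initial segment is separated from the remaining links by a left cut. The number of links is fixed, so (8) and the chain rule give
$$
\tfrac1bH(X_{\mathcal E}\mid X_s,\Sigma^1)=\sum_{e\in\mathcal E}\tfrac1bH(X_e\mid X_s,\Sigma^1)+O(\delta).
$$
Up to $O(\delta)$, the function $\psi$ is therefore the submodular function $\frac1bH(X_{\mathcal E}\mid\Sigma^1)$ minus an additive function.

Let $\mathcal B_j$ be the set of left links labeled $j$. Submodularity and monotonicity give
$$
\begin{aligned}
\psi(\eta,\mathcal B_1,\mathcal B_j)+\psi(\eta,\mathcal B_2,\mathcal B_j)&\gtrsim\psi(\mathcal B_1,\mathcal B_2,\mathcal B_j)+\psi(\eta,\mathcal B_j)\quad(j=3,4),\\
\psi(\eta,\mathcal B_3)+\psi(\eta,\mathcal B_4)&\gtrsim\psi(\mathcal B_3,\mathcal B_4)+\psi(\eta).
\end{aligned}\tag{11}
$$

For $j=3,4$, equation (7) gives $\psi(\eta,\mathcal B_2,\mathcal B_j)\lesssim g(2j)$. Equations (6) and (7) give
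$$
\psi(\eta,\mathcal B_1,\mathcal B_j)\le I_1(s;\alpha,\mathcal B_1,\mathcal B_j)+I_1(s,\mathcal B_1,\mathcal B_j;\eta\mid\alpha)\lesssim g(1j).
$$
By (9), we have $\psi(\mathcal B_1,\mathcal B_2,\mathcal B_j)\gtrsim g(12j)$ and $\psi(\mathcal B_3,\mathcal B_4)\gtrsim g(34)$.

Add the three inequalities in (11), and substitute these bounds and (10). The result is
$$
g(13)+g(23)+g(14)+g(24)\gtrsim g(123)+g(124)+g(34)+g(1)+g(2)-g(12).
$$
By (2), this says that $\gamma mx\le\kappa_0\delta$ for a constant $\kappa_0$ depending only on $q$. Equivalently,
$$
\Delta\ge\gamma mx/\kappa_0-x\log m-my.
$$

Equation (3) and the definition of $\Delta$ now give
$$
\frac16\sum_Jr_J\le N+O(x\log m)-\frac\Delta6
\le x\Big(mh_*-\frac{\gamma m}{6\kappa_0}+O(\log m)\Big)+\frac{my}6 .
$$
Since $\ell\ge mh_*-1$, the coefficient of $x$ is at most $(1-2\varepsilon)\ell$ for a fixed $\varepsilon>0$ and all large $m$. The coefficient of $y$ is $O(\ell)$. No constant depends on $k$, $\rho$, $b$, or the protocol. This proves Theorem 3. ∎

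## V. Completion of the Round Lower Bound

Fix $m$ large enough for Lemma 2 and Theorem 3, and put $B=\kappa/\varepsilon$. We show that
$$
\sigma_k(\rho)\le B^\rho(1-\varepsilon)^k\ell^k.
$$
For $k=0$, monotonicity gives $\sigma_0(\rho)\le1$. For $k\ge1$, the terminals are nonadjacent, so $\sigma_k(0)=0$. In the remaining cases, Theorem 3 and induction on $k$ give
$$
\sigma_k(\rho)\le B^\rho(1-\varepsilon)^{k-1}\ell^k\big(1-2\varepsilon+\kappa/B\big)=B^\rho(1-\varepsilon)^k\ell^k.
$$

This proves assertion 3 of Theorem 1. Write $(1-\varepsilon)^k=n^{-\theta}$, where $\theta>0$ is independent of $k$. The final assertion follows with $c=\theta/(1+\log B)$. ∎

In particular, the least number of rounds in which an admissible KRP on $G_k$ shares $\ell^k$ symbols is $\Theta(\log n)$.

For two terminals, the loss cannot be more than polynomial: every network with $n$ edges satisfies $C_\rho\le nC_1$. Indeed, if some wiretap set separates the terminals, then (1) and monotonicity give $C_\rho=0$. Otherwise, the connectivity lemma and Theorems 1 and 2 of [1] give a noninteractive protocol for one symbol. Thus $C_1\ge1$, while $C_\rho\le n$.

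## VI. Conclusion

The linearity assumption in the normal form of [1] cannot be dropped. Already for two terminals on series–parallel multigraphs, no fixed number of rounds guarantees a constant fraction of the achievable key rate. Likewise, any conversion of nonlinear acyclic SNC to KRP that retains a constant fraction of the rate needs $\Omega(\log n)$ rounds on some networks.

The exponent $c$ is small, and we have not optimized it. The wiretap family is specially chosen, so the result gives no separation for threshold families. It also remains open whether some networks require more than logarithmically many rounds to achieve a constant fraction of their capacity.

## Appendix A. Proof of the Exact Coding Lemma

Let $\Omega$ be the set of length-$m$ sequences in which each of the four values of $(W_3,W_4)$ occurs $m/4$ times. For $\omega\in\Omega$, let $\omega_J$ be the corresponding sequence of values of $W_J$. The standard type bounds [17] give $|\Omega|\ge q^{mh_*}/(m+1)^4$. They also show that, for $J\subseteq J'$, each value of $\omega_J$ is compatible with at most $q^{m(h(J')-h(J))}$ values of $\omega_{J'}$.

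### A. Passing a Sequence Through a Layer

Consider a layer with word $j_1\cdots j_p$, and let $w_i$ be the width of its link labeled $j_i$. Choose a uniformly random function $f_i$ from the values of $\omega_{j_i}$ to $F^{w_i}$.

Given $\omega_{j_1\cdots j_{i-1}}$, there are at most $q^{w_i}$ compatible arguments. The probability that $m$ of them have a specified image is at most $1/m!$. There are only $2^{O(m)}$ choices of the condition and the image. For large $m$, we can therefore fix $f_i$ so that this never happens.

Let the labeled links carry the values $f_i(\omega_{j_i})$. They leave at most $m^3q^{m(h_*-h(j_1\cdots j_p))}$ candidates for $\omega$. The unlabeled link is wide enough to carry the index of $\omega$ among them. Thus every hub recovers $\omega$, and the transmissions on $\mathcal E_J$ are functions of $\omega_J$.

### B. Small Sets With the Same Observation Laws

Put $d_J=\lceil mh(J)\rceil$ and $d=q^{\sum_Jd_J}$, and let
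$$
\mathcal X=\Omega\times\prod_{J\in\mathcal J}F^{d_J}.
$$
For $\xi=(\omega,(z_J)_J)\in\mathcal X$, define $o_J(\xi)=(\omega_J,(z_{J'})_{J'\ne J})$. Each $o_J$ takes at most $d$ values.

Let $\mathbf v(\xi)$ be the concatenation of the indicator vectors of these six observations. The vectors $\mathbf v(\xi)$ generate a lattice $\Lambda$ of rank $r\le6d$. Let $\bar{\mathbf v}$ be their average over $\mathcal X$.

Choose $r$ linearly independent vectors $\mathbf v(\xi)$. By Hadamard's inequality, they generate a lattice of covolume at most $6^{r/2}$. The covolume of $\Lambda$ is at least one, because its Gram determinant is a positive integer. Adding a vector outside the current sublattice at least halves its index in $\Lambda$. Hence there is a set $\mathcal T_0\subseteq\mathcal X$ of at most $3r$ points whose vectors generate $\Lambda$.

For small $\tau>0$, the vector $\bar{\mathbf v}-\tau\sum_{\xi\in\mathcal T_0}\mathbf v(\xi)$ lies in the cone generated by $\mathbf v(\mathcal X)$. By Carathéodory's theorem, it is a positive combination of at most $r$ of these vectors. We obtain a set $\mathcal T\supseteq\mathcal T_0$ of size at most $24d$ with two properties:

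- the vectors $\mathbf v(\xi)$, $\xi\in\mathcal T$, generate $\Lambda$;
- $\bar{\mathbf v}$ is a combination of these vectors with all coefficients positive.

The group generated by permutations of the $m$ positions and translations of the $z_J$ acts transitively on $\mathcal X$. It permutes the values of each $o_J$, and so preserves $\Lambda$ and $\bar{\mathbf v}$. Every translate $\pi\mathcal T$ therefore has both properties.

Choose a distribution on $\mathcal X$ with probabilities in $\mathbb Z[1/q]$, close to uniform. Let $\mathbf v'$ be the corresponding mean of $\mathbf v$. For each of the finitely many group elements $\pi$, consider the system
$$
\sum_{\xi\in\pi\mathcal T}p(\xi)\,\mathbf v(\xi)=\mathbf v'.\tag{12}
$$
The first property gives a solution over $\mathbb Z[1/q]$. Since the vectors span $\mathbb R\Lambda$, the second gives a strictly positive real solution when $\mathbf v'$ is close enough to $\bar{\mathbf v}$.

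The kernel of the system has a basis of integer vectors. Solutions over $\mathbb Z[1/q]$ are consequently dense among the real solutions. Thus (12) has a positive solution $p_\pi$ over $\mathbb Z[1/q]$.

Summing one block of coordinates in (12) shows that $p_\pi$ is a probability distribution. It can be sampled exactly from finitely many uniform field symbols. Under $p_\pi$, the law of each $o_J$ is a block of $\mathbf v'$ and does not depend on $\pi$.

### C. Encoding and Decoding

For each message $M\in F^\ell$, choose a group element $\pi_M$ independently and uniformly. By transitivity, the expected number of sets $\pi_M\mathcal T$ containing a fixed $\xi$ is
$$
\mu=q^\ell|\mathcal T|/|\mathcal X|\le24(m+1)^4.
$$
The probability that this number is at least $m^5$ is at most $(e\mu/m^5)^{m^5}$. Since $|\mathcal X|=2^{O(m)}$, for large $m$ we can fix the $\pi_M$ so that every $\xi$ is compatible with fewer than $m^5\le q^\lambda$ messages.

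To send $M$, the source samples $\xi=(\omega,(z_J)_J)$ from $p_{\pi_M}$. It writes the index of $M$ in the list of compatible messages as an element of $F^\lambda$, and splits this element into six random additive shares. It sends $\omega$ through the layers, and sends $z_J$ and one share through each $D_J$. The receiver obtains $\xi$ and the index, and hence $M$.

Attack $J$ sees a function of $o_J(\xi)$ together with five shares. These shares are uniform and independent of $(M,\xi)$, and the law of $o_J(\xi)$ does not depend on $M$. This proves Lemma 2. ∎

## Appendix B. Locality and Cut Bounds

### A. Conditional Independence

Fix the inner attack and a value of a state. Once the earlier announcements are fixed, each announcement constrains only its speaker's initial information. Each exposed or revealed variable also belongs to the initial information of some vertex. The conditional law of the initial variables is therefore proportional to their product prior times $\prod_vf_v(X_v)$, for suitable zero–one functions $f_v$. This is the factorization used in [1, Sec. V-A].

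Now also fix the initial information at both ends of a hop. The remaining variables inside its copies occur only in factors of their interior vertices, and these factors contain no other free variables. Those variables are thus independent of all the rest, and they determine the packet of the hop. The packet of a vertex is already determined by $\Pi$ and its owner's information. This proves the conditional independence in Lemma 4(i), and the displayed identity follows by the chain rule.

Similarly, if all edges at a relay $v$ are exposed, its factor depends only on $K_v$. Hence $K_v$ is conditionally independent of all other initial variables, as used in the definition of $r_J$.

### B. The Copies Crossing a Cut Form One Protocol

To prove Lemma 4(ii), fix a value of $X_T$. If $w>0$, use the symmetry of $G_{k-1}$ to align the $w$ crossing copies so that their source ends lie in $Y$. Merge corresponding vertices of these copies. The result is one copy of $G_{k-1}$ with block length $wb$.

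Assign every noncrossing copy to a side containing its unrevealed ends. If both ends are revealed, choose either side. The new source holds, as private randomness, the remaining unfixed initial variables of $Y$ and of the copies assigned to $Y$. The new receiver holds those of $Z$ and its copies.

Each new terminal makes the announcements of the vertices it represents. The source also makes those of $T$, which depend only on the fixed $X_T$ and the transcript. Omit the packets not in $\Sigma$.

This is a $\rho$-round protocol on $G_{k-1}$ that does not depend on the inner attack. Condition on that attack, the transcript, and the exposed symbols of the crossing copies. By the definition of $x$, the mutual information of the new terminals is at most $wbx$.

Every other exposed symbol is fixed or is held by one of the new terminals. By monotonicity, conditioning on these symbols preserves the bound. The variables $X_Y$ and $X_Z$ are functions of the respective terminals' data. Averaging over $X_T$ gives $I_\Sigma(Y;Z)\le xw$. If $w=0$, the two sides start with independent data, and monotonicity gives zero.

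Finally, suppose that no crossing hop has its packet in $\Sigma$. Then only the two new terminals speak in round $\rho$. Removing this round does not decrease their conditional mutual information, and it leaves a $(\rho-1)$-round protocol. The same argument gives the bound $yw$. ∎
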